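# One Mobile Impersonator Can Defeat Log-Linear Learning at Fixed Noise on Arbitrarily Large Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-linear learning steers a graphical coordination game to its efficient convention, but an adversary that impersonates a neighbor of a few agents can overturn this outcome as the noise vanishes. We ask whether large networks are protected when the noise is held fixed. On bounded-degree networks, fixed and uniformly random adversaries then need to influence a positive fraction of the agents. So do mobile adversaries on rings, lattices and bounded-degree planar networks. Our main result is that this protection fails in general. For payoff gains below a small absolute constant and every sufficiently low fixed noise level, we construct arbitrarily large connected networks with degrees bounded by an absolute constant. On them, an adversary that influences one agent at a time, and never observes play, can make almost all agents use the inefficient convention with high probability at any given time after a polynomial delay. The networks are purpose-built and depend on the noise level, and the degree bound is very large.

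## I. Introduction

When many agents act on local information, an attacker can mislead a few of them and let their neighbors spread the mistake. A designer would like to know that an attacker of fixed size cannot overturn a sufficiently large system. We examine this guarantee in graphical coordination games.

The agents $N=\{1,\dots,n\}$ are the vertices of a graph $G=(N,E)$. Each chooses $x$ or $y$ and plays the following game with every neighbor:

$$\begin{array}{c|cc} & x & y\\ \hline x & 1+\alpha,\ 1+\alpha & 0,\ 0\\ y & 0,\ 0 & 1,\ 1\end{array}$$

The *payoff gain* $\alpha>0$ makes $x$ the efficient convention, and log-linear learning selects it as the rationality $\beta$ tends to infinity [2].

Brown, Borowski and Marden [1] introduced an adversary that poses as an extra $y$-playing neighbor of $k$ agents at a time. On a ring, they showed that one mobile impersonator makes $y$ stochastically stable whenever $\alpha<1/2$, however large the ring. Paarporn et al. [3] quantified efficiency losses on ring-like graphs, and Shah and Marden [4] showed that one deviant can disrupt uncoupled learning. These analyses of stochastic stability let the noise vanish with the set of agents fixed.

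A deployed system runs at a fixed $\beta$, where a constant fraction of all updates are mistakes. In this regime, Wang, Akyol and Vasconcelos [5] study coordination without an adversary, and Chin, Moitra, Mossel and Sandon [6] study Glauber dynamics with a fixed set of corrupted vertices. One might expect a mobile impersonator to be harmless here, since it affects only one update in $n$.

We consider the three adversaries of [1] at fixed noise:

- *Fixed intelligent* adversaries know the graph but cannot move.
- *Uniformly random* adversaries move but do not use the graph.
- *Mobile intelligent* adversaries move, know the graph, and may observe play.

Standard arguments confirm the expectation for the first two types on bounded-degree graphs, and for the third on lattice-like graphs. Our main theorem refutes it in general. For small $\alpha$ and large fixed $\beta$, one mobile impersonator overturns suitably constructed bounded-degree networks of unbounded size. We know of no earlier attack whose capability, payoff gain, degree and noise level are all independent of the network's size.

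## II. Model

### A. Model of agent behavior

Graphs have no isolated vertices. We identify a joint action with the set $\sigma\subseteq N$ of agents playing $y$. At each time $t=0,1,\dots$, the adversary picks a set $S(t)$ of $k$ agents, and then a uniformly random agent $v$ updates. If $v$ has $n_x$ neighbors playing $x$ and $n_y$ playing $y$, it chooses $y$ with probability

$$f(\sigma,v)=\Big[1+\exp\big(\beta[(1+\alpha)n_x-n_y-\mathbf 1_{v\in S(t)}]\big)\Big]^{-1}. \tag{1}$$

### B. Model of adversarial influence

A policy of type $\mathrm{FI}(k)$ keeps $S(t)$ constant. The policy $\mathrm{UR}(k)$ draws $S(t)$ uniformly and independently at each time. A policy of type $\mathrm{MI}(k)$ makes $S(t)$ a function of $\sigma(t)$.

We also call a policy *open-loop* if the whole sequence $S(0),S(1),\dots$ is chosen, possibly at random, before play begins. No adversary knows or controls which agent updates next.

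### C. Resilience metrics

Let $\rho$ be the long-run average of the expected fraction of agents playing $y$. The fixed-noise counterpart of the susceptibility in [1] is

$$\alpha^{\rm sus}_\beta(G,\mathbf{type}(k))=\sup\{\alpha>0:\ \rho>1/2\text{ for some policy of that type}\},$$

with $\sup\emptyset=0$. Our benchmark is

$$q=\frac1{1+e^{\beta\alpha/4}}<\frac12 .$$

Without an adversary $\rho\le q$ (Theorem 1 with $k=0$), so almost all agents play $x$ when $\beta\alpha$ is large.

### D. Summary of results

Fix $\beta$, $k$ and a degree bound, and let $n\to\infty$.

| Adversary | Graphs | $\alpha^{\rm sus}_\beta$ | Result |
|---|---|---|---|
| $\mathrm{FI}(k)$ or $\mathrm{UR}(k)$ | all | tends to $0$ | Theorem 1 |
| $\mathrm{MI}(k)$ | hyperfinite families | tends to $0$ | Theorem 2 |
| $\mathrm{MI}(1)$ | a constructed family of degree at most $2^{31}$, for large $\beta$ | at least $\alpha_0>0$ | Corollary 4 |

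## III. Fixed intelligent and uniformly random adversarial influence

**Theorem 1.** *Let $G$ have maximum degree at most $\Delta$, and let $\alpha,\beta>0$.*

1. *Every policy of type $\mathrm{FI}(k)$ has $\rho\le q+4k/(\alpha n)$.*
2. *There is $c(\alpha,\beta,\Delta)>0$ such that $\mathrm{UR}(k)$ has $\rho\le q$ whenever $k\le c(\alpha,\beta,\Delta)\,n$.*

The proof is in Appendix B. At vanishing noise, susceptibility to $\mathrm{UR}(k)$ is the same for all $1\le k<n$ [1]. At fixed noise, this adversary needs capability proportional to $n$.

## IV. Mobile intelligent adversarial influence

### A. Hyperfinite graphs

A graph is *$(\varepsilon,s)$-hyperfinite* if deleting at most $\varepsilon n$ edges leaves components of size at most $s$. A family is *hyperfinite* if for each $\varepsilon>0$ one value of $s$ serves all its members. Examples are rings, grids of fixed dimension and bounded-degree planar graphs.

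**Theorem 2.** *If $G$ is $(\varepsilon,s)$-hyperfinite with maximum degree at most $\Delta$, then every policy of type $\mathrm{MI}(k)$ has*

$$\rho\le q+(8/\alpha+5)\varepsilon+C(\alpha,\beta,\Delta,\varepsilon,s)\,k/n .$$

The proof, in Appendix B, localizes the dynamics in the manner of Young [7]. In particular, the ring attacks of [1] fail at fixed noise once the ring is large enough.

### B. General graphs

**Theorem 3.** *There are absolute constants $\alpha_0>0$ and $C$ with the following property. For every $\eta\in(0,1)$ and every $\beta\ge\beta_0(\eta)$, there are connected graphs $G$ of maximum degree at most $2^{31}$ and arbitrarily large size $n$, each with an open-loop policy of capability $k=1$, such that*

$$\Pr\big[\,|\sigma(t)|\ge(1-\eta)n\,\big]\ge1-1/n$$

*for every $\alpha\in(0,\alpha_0]$, every initial state and every $t\ge n^{C\beta}$.*

The proof occupies Appendices D–F.

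**Corollary 4.** *For every sufficiently large $\beta$, there are arbitrarily large connected graphs of maximum degree at most $2^{31}$ with $\alpha^{\rm sus}_\beta(G,\mathrm{MI}(1))\ge\alpha_0$.*

*Proof.* In a finite Markov decision process, some deterministic stationary policy maximizes the average reward among all randomized history-dependent policies [8, Chs. 8–9]. Apply this with reward $|\sigma|/n$ to the graphs of Theorem 3 for $\eta=1/4$. ∎

The attack builds scaffolding. The adversary converts small clusters of agents that last much longer than they take to build. Before these decay, it combines many of them to cover a larger and longer-lived cluster, and so on. To keep the degree bounded, the same edges must serve at all scales. This is the role of the next theorem. We call the vertices and edges of a hypergraph *points* and *lines*.

**Definition 1.** Fix a set $B$ of *pinned* points. A set $A$ of points is *$\ell$-robust* if every nonempty $Z\subseteq A\setminus B$ with $|Z|\le\ell$ meets some line contained in $A$ in exactly one point.

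A union of $\ell$-robust sets $A_1,A_2,\dots$ is $\ell$-robust. Removing the points of $Z$ one at a time gives the *peeling bound*: any set $Z$ of at most $\ell$ unpinned points of the union meets at least $|Z|$ lines that each lie inside some $A_k$.

**Theorem 5.** *Let $d=200$ and $r=2^{30}$. Let $D_1$ be sufficiently large, and put*

$$\log D_{j+1}=\exp\sqrt{\log D_j},\qquad \ell_j=(\log D_{j+1})^2 .$$

*For every $m\ge1$ there is a hypergraph $P_m$ with between $r^2$ and $D_m$ points, at most one eighth of them pinned, such that:*

1. *every line has $r$ points, and every point is on $d$ lines;*
2. *for each $1\le j\le m$, every point lies in an $\ell_j$-robust set of at most $D_j$ points, called its level-$j$ patch.*

The proof is in Appendix C. It was suggested by groups that contain expanders or large-girth graphs at infinitely many scales [9], especially Osajda's residually finite examples [10]. It adapts the walls in $\mathbb Z_2$-homology covers used in [10], [11] and credited there to Wise. We need explicit size bounds, so we give a direct construction. Robustness is the absence of small stopping sets in the sense of coding theory [12], and the dynamical analysis borrows ideas from expander codes [13] and hierarchical error correction [14].

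## V. Summary and future work

Fixed noise protects large bounded-degree networks from fixed and uniformly random impersonators of bounded capability. It gives no such guarantee against a single mobile impersonator that knows the graph. In the parameter range of Theorem 3, a security guarantee must use more about the network than its size and maximum degree.

Our constants are far from practical, and our graphs depend on $\beta$. It would be useful to know the smallest degree at which the attack exists, and whether one family of graphs works for all large $\beta$. The larger open problem is to characterize the secure families.

## Appendix

### A. Log-linear learning and its monotone coupling

Attach a uniform *mark* in $[0,1]$ to each update, and let the agent choose $y$ if the mark is at most $f(\sigma,v)$. Processes driven by the same updates are *monotone*: enlarging the initial state or the influence sets, or lowering $\alpha$, can only enlarge later states.

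Without an adversary, the chain is reversible for $\pi(\sigma)\propto e^{-\beta H(\sigma)}$, where

$$H(\sigma)=(1+\alpha/2)\,e(\sigma,N\setminus\sigma)+(\alpha/2)\sum_{v\in\sigma}\deg v \tag{2}$$

and $e(\cdot,\cdot)$ counts the edges between two sets.

### B. Resilience against restricted adversaries and on hyperfinite graphs

With $x$ as spin $+1$, the law $\pi$ is a ferromagnetic Ising measure with fields at least $\beta\alpha/4$. Griffiths' inequality [15] says that, for nonnegative fields and couplings, mean spins increase with both. Hence each agent plays $y$ with probability at most $q$, even after $\pi$ is reweighted by $e^{\beta t|\sigma|}$ with $0\le t\le\alpha/4$.

Integrating in $t$ gives $\log\mathbb E_\pi e^{\beta\alpha|\sigma|/4}\le\beta\alpha qn/4$. By Jensen's inequality, any law $\nu\le e^{\beta b}\pi$ satisfies

$$\mathbb E_\nu|\sigma|\le qn+4b/\alpha. \tag{3}$$

*Proof of Theorem 1.* For fixed $S$, the stationary law is proportional to $\pi(\sigma)e^{\beta|\sigma\cap S|}$, so (3) applies with $b=k$.

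The policy $\mathrm{UR}(k)$ raises the probability of choosing $y$ by at most $k/n$. A payoff bonus of $\alpha/4$ for $y$ raises it by at least some $c(\alpha,\beta,\Delta)>0$. The chain with this bonus has $\rho\le q$, and monotonicity completes the proof. ∎

*Proof of Theorem 2.* For a component $Y$ with $\partial Y$ outgoing edges, consider the uninfluenced chain on $Y$ with all other agents frozen at $y$. Apply the argument for (3) on $Y$, with the outgoing edges dropped from the first term of (2) and with $b=(1+\alpha/2)\partial Y$. The stationary mean number of $y$-players in $Y$ is then at most $q|Y|+(4/\alpha+2)\partial Y$.

There is $t_0=t_0(\alpha,\beta,\Delta,\varepsilon,s)$ such that this chain, started from all $y$, is within $\varepsilon$ of stationarity after $t_0n$ steps of the whole system. Over any such window it dominates the true process on $Y$, unless an influenced agent of $Y$ updates. The expected number of influenced updates in the window is $kt_0$. Summing over components, with $\sum_Y\partial Y\le2\varepsilon n$, gives the bound with $C=st_0$. ∎

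### C. Hypergraphs with robust sets at every scale

This section proves Theorem 5.

**Step 1: a tower of covers.** Let $V=V_0\oplus V_1$ with $V_0\cong V_1\cong\mathbb F_2^{30}$. A *grid system* is a finite set with 100 free actions of $V$, which need not commute. An orbit of the $e$th action is a *cell* of index $e$. The orbits of $V_b$ in a cell are its *lines* of *direction* $b$. There are thus $r$ points per line and $d$ lines per point.

A *step* applies a nonzero element of $V_0$ or $V_1$, its *value*, through one of the actions. So each step has a cell and a direction. A walk is a *path* if successive steps have different indices.

We build grid systems $X_0,X_1,\dots$, each projecting onto the previous one. The cells of $X_j$ are partitioned into *classes*. The set $\mathcal C_j$ of classes carries a reflexive, symmetric relation called *crossing*.

The free product of 100 copies of $V$ is residually finite. Let $X_0$ be a finite quotient in which every nontrivial element with at most 44 syllables remains nontrivial, with the actions given by right multiplication. Each cell is its own class and crosses only itself.

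Given $X_j$ and a coloring $\chi_{j+1}:\mathcal C_j\to\{0,1\}$, let $X_{j+1}=X_j\times V^{\mathcal C_j}$. An element of $V$ acting in a cell of class $C$ also adds itself to the coordinate $z_C$. The new class of a cell with old class $C$ consists of $C$ together with the *records*

$$z_D \bmod V_{\chi_{j+1}(D)}\qquad\text{for all }D\in\mathcal C_j\text{ that do not cross }C .$$

These are constant on the cell. Two new classes cross if they agree at every $D$ that both record.

An *$i$-walk* is a walk in which each step has the direction that $\chi_i$ assigns to the projection of its cell. Put $w_i=2^{\lceil i/2\rceil+1}$. A path is *$j$-transversal* if, for each $1\le i\le j$, no $2w_i$ consecutive steps form an $i$-walk. Define

$$L_0=1,\quad \Lambda_0=44,\quad L_{j+1}=2L_j+2w_{j+1},\quad \Lambda_{j+1}=2\Lambda_j-2w_{j+1}.$$

Since $\sum_{i\ge1}w_i2^{-i}=6$, we have $L_j\le13\cdot2^j$ and $\Lambda_j\ge32\cdot2^j\ge L_{j+1}$.

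**Lemma 1.** *For any choice of colorings, the following hold in $X_j$.*

*(a) For $1\le i\le j$, the classes met by an $i$-walk cross pairwise. If the walk is closed, the values of its steps in each class sum to zero.*

*(b) On a $j$-transversal path, steps $s<t$ with $t-s\le\Lambda_j$ have different classes. If also $t-s\ge L_j$, these classes do not cross.*

*Proof.* For $j=0$, (a) is vacuous and (b) holds by the choice of $X_0$. Assume both for $j$.

(a) Along an $i$-walk in $X_{j+1}$, every quantity recorded by one of its classes is constant. For $i=j+1$, this is because $z_D$ changes only by elements of $V_{\chi_{j+1}(D)}$. For $i\le j$, only coordinates of old classes met by the walk change, and these are not recorded because those classes cross pairwise.

So the new classes on the walk cross pairwise, and steps with the same old class have the same new class. If the walk is closed, each $z_C$ returns to its initial value, which gives the zero sums.

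(b) For $t-s\le\Lambda_j$, the old classes already differ. As $L_{j+1}\le\Lambda_j$, it remains to exclude crossing when $L_{j+1}\le t-s\le\Lambda_{j+1}$.

By transversality, some step $u$ within $w_{j+1}$ of $(s+t)/2$ has an old class $D$ and a direction other than $\chi_{j+1}(D)$. Both $u-s$ and $t-u$ lie in $[L_j,\Lambda_j]$. Hence $D$ occurs only once between steps $s$ and $t$, and crosses the old class of neither. Both new classes therefore record $D$, with different values. ∎

**Step 2: choosing the colorings.** Given $X_j$, we choose $\chi_{j+1}$. For $a\ge0$, let $\Phi_{2a+1}$ and $\Phi_{2a+2}$ be the residue classes of $2^a$ and $3\cdot2^a$ modulo $2^{a+2}$. The sets $\Phi_i$ are disjoint, and $\Phi_i$ has modulus $w_i$. At *phase* $t\in\mathbb Z/w_j\mathbb Z$, the *prescribed direction* of a cell is the opposite of its $\chi_i$-color if $t\in\Phi_i$ for some $i\le j$, and is $0$ otherwise.

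A *position* $(v,e,t)$ consists of a point, an index and a phase. Its 99 *branches* are the lines through $v$ with index $e'\ne e$ and the prescribed direction. Its *children* on such a branch are the positions $(v',e',t+1)$ with $v'\ne v$ on that line. Iterating gives a tree.

Any two nodes of this tree are joined by a path made of at most two runs of consecutive phases. Such a path is $j$-transversal. Put $h=8\cdot2^j$. Two distinct branches in the first $2h$ generations carry the first and last steps of such a path with at most $4h\le\Lambda_j$ steps. By Lemma 1(b), all these branches have different classes.

Call a branch *open* if its direction equals its $\chi_{j+1}$-color. Define sets of positions as follows.

- $W_0$ contains all positions. A position is in $W_{s+1}$ if it has two open branches whose children all lie in $W_s$. These sets decrease with $s$.
- $R_0=W_h$. A position is in $R_{s+1}$ if it has a branch, open or not, whose children all lie in $R_s$.

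Choose $\chi_{j+1}$ uniformly at random. Branches in the first $2h$ generations are then open independently with probability $1/2$. The probability $\varepsilon_s$ that a given position is outside $W_s$ satisfies $\varepsilon_0=0$ and, for $s\le h$,

$$\varepsilon_{s+1}=\varphi(\varepsilon_s),\qquad \varphi(\varepsilon)=\Pr\big[\mathrm{Bin}\big(99,\tfrac12(1-\varepsilon)^{r-1}\big)\le1\big].$$

On $[0,2^{-80}]$ we have $\varphi\le100(0.51)^{98}<2^{-80}$ and $0\le\varphi'\le10^4r(0.51)^{97}<1/2$. Hence $\varepsilon_h\le2^{-80}$ and $\varepsilon_{h+1}-\varepsilon_h\le2^{-80-h}$. The probability $\varepsilon'_s$ of being outside $R_s$ satisfies $\varepsilon'_{s+1}\le(r\varepsilon'_s)^{99}\le\varepsilon'_s/2$ for $s<h$, so $\varepsilon_h'\le2^{-80-h}$.

Let $B_{j+1}$ be the set of points having a position in $W_h\setminus W_{h+1}$ or outside $R_h$. Its expected density is at most $200w_j2^{-80-h}\le2^{-j-4}$. Fix a coloring for which the density is at most $2^{-j-4}$.

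**Step 3: unwinding long paths.** Fix a basis of $V$ made of bases of $V_0$ and $V_1$. Consider the right-angled Coxeter group with a generator $(C,b)$ for each $C\in\mathcal C_j$ and basis vector $b$, in which two generators commute exactly when their classes cross. Each class gives a homomorphism from $V$ to this group, so each walk gives a word.

We use two theorems of Tits [16]. First, a nonempty word is nontrivial if between any two occurrences of a generator there is a generator that does not commute with it. Second, the standard reflection representation is faithful. For a right-angled group, its generators are integer matrices whose columns have $\ell^1$ norm at most 3.

The word of a nonempty $j$-transversal path is nontrivial. Indeed, if steps $s<t$ share a class, then $t-s>\Lambda_j$, and the class of the intervening step $s+L_j$ does not cross theirs.

Put $k_j=\lfloor\log_2\ell_{j+1}\rfloor+1$, and let $\Gamma_j$ be the image of the representation modulo $3^{60k_j}+2$. A path with at most $2k_j$ steps has a word of length at most $60k_j$, whose matrix entries have absolute value at most $3^{60k_j}$. If the path is nonempty and $j$-transversal, its word therefore remains nontrivial in $\Gamma_j$.

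Let
$$P_m=X_m\times\Gamma_0\times\dots\times\Gamma_{m-1},$$
where a step multiplies each $\Gamma_j$-coordinate on the right by its word. This is a grid system. Pin the points lying above $B_1,\dots,B_m$. Their density is at most $1/8$.

**Step 4: the patches.** Fix $j<m$ and pull the positions of Step 2 back to $P_m$. A *sheet* is the set of points reachable from one point by $(j+1)$-walks.

By Lemma 1(a), a $(j+1)$-walk that closes in $X_{j+1}$ closes in all later $X_i$, and has trivial word in $\Gamma_i$ for all $i\ge j+1$. Each sheet thus projects injectively to $P_{j+1}$, and has at most $|P_{j+1}|$ points.

The level-$(j+1)$ patch of a pinned point is the point alone. For an unpinned point, take one of its positions, which lies in $R_h$. Choosing one witnessing branch at every node gives a tree of depth $h$ with leaves in $W_h$. The patch $A$ consists of the points of this tree, together with every point that shares a sheet with a leaf and has a position in $W_h$. So $|A|\le r^{h+1}|P_{j+1}|$.

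Suppose a nonempty $Z\subseteq A\setminus B$ meets no line contained in $A$ exactly once. Descending the tree if necessary, we find a point of $Z$ that shares a sheet with a leaf and has a position in $W_h$. The point is unpinned, so this position is in $W_{h+1}$.

Its two witnessing open branches lie in the same sheet, and hence in $A$. Each contains another point of $Z$, whose child position is again in $W_h$. Repeating gives a binary tree of depth $k_j$ inside $Z$. By Step 3 its leaves are distinct points, so $|Z|\ge2^{k_j}>\ell_{j+1}$. Thus $A$ is $\ell_{j+1}$-robust.

**Step 5: sizes.** Write $\lambda=\log D_{j+1}$. We have $|\mathcal C_j|\le|X_j|$ and $|X_{j+1}|\le e^{43|X_j|}$. For large $D_1$, induction gives $|X_j|\le\lambda^{1/5}$. Since $k_j=O(\sqrt\lambda)$,

$$\log|\Gamma_j|=O(|\mathcal C_j|^2k_j)=O(\lambda^{9/10}).$$

Also $h\le8|X_j|$, and the values of $\lambda$ grow at least geometrically. So $r^{h+1}|P_{j+1}|\le e^{O(\lambda^{9/10})}\le D_{j+1}$. Finally, $|P_m|\ge|V|=r^2$. ∎

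### D. The network and the stability of converted layers

Put

$$\mu=28^2d,\quad \gamma=\frac1{4d},\quad \Delta=2r,\quad \kappa=\frac\gamma8,\quad \alpha_0=\frac\kappa{20dr},\quad \log D_1=\sqrt\beta .$$

By monotonicity we may take $\alpha=\alpha_0$. Unnumbered constants $c,C$ are positive and absolute, $\beta$ is sufficiently large, and we ignore the rounding of large numbers. Until Appendix F, time is continuous and each agent updates at rate one.

**The network.** There are layers $0,\dots,I$. Layer $i$ is a disjoint union of copies of one $P_m$, with $n_i$ points in total. Every point and every line is an agent, and each point is adjacent to its $d$ lines.

Layer 0 uses $P_1$ and has $n_0\ge D_1/\gamma$. We join its points by a path to make $G$ connected. Layer $i\ge1$ uses the largest $m$ with $D_m\le\gamma n_{i-1}$, and $n_i$ is a multiple of $|P_m|$ in $[(1+\gamma)n_{i-1},(1+2\gamma)n_{i-1}]$. Then

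$$D_m\le n_i\le D_{m+1}^2,\qquad \ell_m\ge\tfrac14(\log n_i)^2. \tag{4}$$

Each point $v$ of layer $i\ge1$ is also joined to $b_v$ lines of layer $i-1$, where $b_v=d+1$ if $v$ is pinned and $b_v=d-1$ otherwise. To choose them, list the unpinned points and then the pinned points, and deal out the lines cyclically.

There are at most $(d-\frac34)n_i\le(d-\frac14)n_{i-1}$ such edges, shared evenly among $dn_{i-1}/r$ lines. So a line has at most $r-r/(4d)+1\le r-2\mu$ neighbors in the next layer, and all degrees are at most $\Delta$.

Let $N_i$ be the set of agents in layers $0,\dots,i$, so that $|N_i|\le Cn_i$. All estimates below are for $i\ge i_0(\beta)$ and are independent of $I$. A quantity is *negligible* if it decays faster than every power of $n_i$ with $\beta$ fixed. Put $s_i=(\log n_i)^2/5$.

**Lemma 2.** *If $Z\subseteq N_i$ and $|Z|\le s_i$, then $H(N_i\setminus Z)-H(N_i)\ge\kappa|Z|$.*

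*Proof.* Let $g(Z)=e(Z,N_i\setminus Z)-e(Z,N\setminus N_i)$. By (2), it suffices to show that $g(Z)\ge\gamma|Z|/4$.

Write $Z_t$ for the part of $Z$ in layer $t$, and put $J=8\Delta/\gamma$. Among the last $J$ layers of $N_i$, choose $s$ with $|Z_s|\le|Z|/J$. Split $Z$ into $Z^-$, in layers below $s$, and the rest $Z^+$. Then

$$g(Z)\ge g(Z^-)+g(Z^+)-2\Delta|Z|/J. \tag{5}$$

To bound $g(Z^-)$, send flow $(1+\gamma/2)/d$ from each point to each of its lines. Send flow $1/b_v$ into each point $v$ along each edge from the previous layer. Every point has net outflow at least $\gamma/2$. By the cyclic dealing, a line outside the last layer sends at least $(1+\gamma)r/d-1$, so its net outflow is at least 1. No edge carries more than 1. Hence $g(Z^-)\ge\gamma|Z^-|/2$.

To bound $g(Z^+)$, note that the number of cut edges between layers $t$ and $t+1$ is at least the number of backward edges of $Z_{t+1}$ minus the number of forward edges of $Z_t$. Let $Q_t$ be the set of lines in $Z_t$. Then

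$$g(Z^+)\ge\sum_{t=s}^i\Big(2\mu|Q_t|+\sum_{\text{points }v\in Z_t}\big(d+b_v-2e(v,Q_t)\big)\Big).$$

A point contributes at least 1, unless it is unpinned and all its lines are in $Q_t$, in which case it contributes $-1$. By (4), the points of each of these layers form an $s_i$-robust set. The peeling bound allows at most $|Q_t|$ exceptional points. So $g(Z^+)\ge|Z^+|$, and (5) finishes the proof. ∎

**Sparse sets.** Give points weight 1 and lines weight 28, and let $\omega$ denote total weight. A random set $X$ is *$\varepsilon$-sparse* if $\Pr[Z\subseteq X]\le\varepsilon^{\omega(Z)}$ for all $Z$. We use three elementary facts, none of which needs independence.

- A union of $M$ sets that are $\varepsilon$-sparse is $M\varepsilon^{1/M}$-sparse. (Assign each element of $Z$ to a set and keep the heaviest part.)
- The neighborhood of an $\varepsilon$-sparse set is $\Delta\varepsilon^{1/(28\Delta)}$-sparse. (Choose a neighbor of each element of $Z$.)
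- Given $Z$, at most $2^{\Delta m}$ sets $Y\supseteq Z$ of size at most $m$ have every component meeting $Z$. (Explore $Y$ from $Z$.)

**The converted region.** The *confined chain* on $N_i$ has no adversary and keeps all other agents at $x$. It is reversible for $\pi$ restricted to subsets of $N_i$. Its *holes* are the agents of $N_i$ playing $x$. Let $K_v$ be the component of holes containing $v$, which is empty if $v$ plays $y$.

Let $\pi_i$ be this law conditioned on all components of holes having size at most $s_i/(2\Delta)$. Let $\zeta$ be the stationary chain with law $\pi_i$ obtained by *rejecting* updates that violate the condition.

Filling a component $Y$ of holes divides the weight of a state by $w(Y)=e^{-\beta[H(N_i\setminus Y)-H(N_i)]}$. For $|Y|\le s_i$, Lemma 2 gives $w(Y)\le e^{-\kappa\beta|Y|}$. The counting bound therefore yields

$$\pi_i(Z\subseteq\text{holes})\le e^{-\kappa\beta|Z|/2},\qquad \pi_i(|K_v|>s)\le e^{-\kappa\beta(s+1)/2}. \tag{6}$$

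A rejected update would create one component of size between $s_i/(2\Delta)$ and $s_i$. By detailed balance and the same count, the mean rate $\theta$ of rejections is at most $|N_i|e^{-s_i/(2\Delta)}$, which is negligible.

We also need the following consequence of (6).

$(*)$ *For fixed $T_0$ and $\varepsilon$ and all large $\beta$, the agents that are holes of $\zeta$ at some instant of a given interval of length $T_0$ form an $\varepsilon$-sparse set.*

Indeed, divide the interval into $M$ equal parts. Such an agent is a hole at one of the $M+1$ endpoints, or updates twice within one part. The latter events are independent across agents and have probability at most $T_0^2/M$. Take $M$ large and then $\beta$ large.

For a law $\nu$ on subsets of $N_i$, define its *defect* by $\delta(\nu)=\max_u\delta_u(\nu)$, where

$$\delta_u(\nu)=\sum_{\sigma\not\ni u}\big|\nu(\sigma)f(\sigma,u)-\nu(\sigma\cup\{u\})(1-f(\sigma,u))\big|$$

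and $f$ is uninfluenced. The defect is convex in $\nu$, and $\delta(\pi_i)\le\theta$.

**Lemma 3.** *Suppose $\sigma\sim\nu$ and $\sigma'\sim\nu'$ can be coupled so that $\sigma\subseteq\sigma'$ except with probability $\varepsilon$. There is an absolute constant $C_0\ge1$ such that, for all integers $0\le s\le s_i$,*

$$\Pr[v\notin\sigma]-\Pr[v\notin\sigma']\le\nu(|K_v|>s)+e^{C_0\beta s}\big(\delta(\nu)+\delta(\nu')\big)+\varepsilon .$$

*Proof.* For a connected set $Y\ni v$ with $|Y|\le s$, let $E_Y$ be the event that neither $Y$ nor its neighborhood contains a hole. Filling $Y$ is a bijection from $\{K_v=Y\}$ to $E_Y$. Fill it one agent at a time and telescope the values of $\nu/\pi$. All update probabilities are at least $e^{-C\beta}$, so

$$|\nu(K_v=Y)-w(Y)\nu(E_Y)|\le e^{C\beta s}\delta(\nu).$$

Summing over $Y$, we find that $\nu(1\le|K_v|\le s)$ is within $e^{C_0\beta s}\delta(\nu)$ of the $\nu$-mean of $\Psi=\sum_Yw(Y)\mathbf 1_{E_Y}$. The same holds for $\nu'$. The function $\Psi$ is increasing, and it takes values in $[0,1]$ by Lemma 2. Its $\nu$-mean thus exceeds its $\nu'$-mean by at most $\varepsilon$. ∎

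**Lemma 4.** *Let $\xi$ be the confined chain started from $N_i$ and driven by the same updates as $\zeta$. There is an absolute constant $c_1>0$ such that, for every $v$ and $1\le t\le e^{s_i}$,*

$$\Pr[\zeta_t\text{ and }\xi_t\text{ differ at }v]\le2t^{-c_1}+4t\theta .$$

*Proof.* By reversibility and monotonicity, the law $\nu_t$ of $\xi_t$ has an increasing density with respect to $\pi$, as in [17]. All terms of $\delta_u(\nu_t)$ therefore have the same sign, and $\delta_u(\nu_t)=-\frac{d}{dt}\Pr[u\in\xi_t]$. So the average $\bar\nu$ of these laws over $[0,t]$ has defect at most $1/t$, and $\Pr[v\notin\xi_t]\ge\bar\nu(v\notin\sigma)$.

We have $\zeta\subseteq\xi$ until the first rejection. The probability in question is thus at most $\pi_i(v\notin\sigma)-\bar\nu(v\notin\sigma)+2t\theta$. Apply Lemma 3 and (6) with $\varepsilon=t\theta$ and $s=\lfloor\log t/(2C_0\beta)\rfloor$. ∎

### E. Converting one layer with a single impersonator

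Fix a layer $i>i_0$, built from $P_m$, and let $\zeta$ be the stationary chain on $N_{i-1}$. Statements about actions in layer $i$ refer to any process that contains $\zeta$ throughout, whatever layer $i+1$ does. For a set $A$ of points, let $\hat A$ consist of $A$ and the lines contained in $A$. Note that $|\hat A|\le2|A|$.

An agent *errs* if it updates with a mark above $1-e^{-\beta/2}$. Since $\alpha\Delta\le1/2$, an agent with a strict majority of neighbors playing $y$ chooses $y$ unless it errs.

Divide time into *blocks* of length $T_0$. An agent of layer $i$ is *faulty* in a block if it errs, fails to update, or has a neighbor that is a hole of $\zeta$ at some instant of the block. Fix a small absolute constant $p$ and then a large absolute constant $T_0$. By $(*)$, for large $\beta$ the set $F$ of faulty agents in each block is $p^4$-sparse.

**Lemma 5.** *Fix a block and a set $\Omega$ of agents of layer $i$. Let $A_1,A_2$ be random $\ell$-robust sets, $\ell\ge4$, whose union $A$ satisfies $\hat A\subseteq\Omega$. Let $Z_1,Z_2\subseteq\Omega$ be $p$-sparse. These sets and $F\cap\Omega$ determine a $p$-sparse set $Z\subseteq\Omega$, a $p^{1/7}$-sparse set $U$, and a "breakdown" event of probability at most $|\Omega|e^{-\ell/(2\Delta)}$, with the following property.*

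*If there is no breakdown, and all of $\hat A_1\setminus Z_1$ and $\hat A_2\setminus Z_2$ play $y$ at the start of the block, then all of $(\hat A_1\cup\hat A_2)\setminus U$ play $y$ throughout it, and all of $\hat A\setminus Z$ play $y$ at its end.*

*Proof.* For a set $Y$ of agents, let $\mathcal K(Y)$ consist of:

- the unpinned points of $A$ all of whose lines in $\hat A_1\cup\hat A_2$ belong to $Y$;
- the lines of layer $i$ with at least $\mu$ points in $Y$.

If $|Y|\le\ell-1$, the peeling bound shows that $\mathcal K(Y)$ has no more points than $Y$ has lines. Its number of lines is at most $d/\mu=28^{-2}$ times the number of points of $Y$. Hence

$$\omega(\mathcal K(Y))\le\omega(Y)/28. \tag{7}$$

Let $X=Z_1\cup Z_2\cup(F\cap\Omega)$, and let $U$ be the smallest superset of $X$ with $\mathcal K(U)\subseteq U$. Put $Z=(F\cup\mathcal K(U))\cap\Omega$.

Call $Y$ *heavy* if $\omega(Y\cap X)\ge\omega(Y)/2$. A fixed $Y$ is heavy with probability at most $3\cdot2^{|Y|}p^{\omega(Y)/6}$. For fixed nonempty $Z'$ and $a\ge1$, consider the event that some heavy $Y\supseteq Z'$ of weight at least $a$ has all its components meeting $Z'$. Its probability is at most

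$$\sum_{b\ge a}3\cdot2^{(\Delta+1)b}p^{b/6}\le p^{a/7}. \tag{8}$$

A breakdown means that some connected heavy set has size at least $\ell/(2\Delta)$. In that case we reset $Z=U=\emptyset$. Such a set meets $\Omega$, so (8) gives the stated probability.

Build $U$ one agent at a time, starting with the elements of $X$. At every stage, each component $Y$ satisfies $Y\setminus X\subseteq\mathcal K(Y)$. The first component to reach size $\ell/(2\Delta)$ would have size at most $\ell/2+1$, and would be heavy by (7). Without a breakdown, all components of $U$ are therefore small and heavy.

If $Z'\subseteq U$, the components of $U$ meeting $Z'$ form a heavy set of weight at least $\omega(Z')$. If $Z'\subseteq\mathcal K(U)$, this weight is at least $28\,\omega(Z')$, by (7) applied to each component. By (8), $U$ is $p^{1/7}$-sparse and $\mathcal K(U)$ is $p^4$-sparse. So $Z$ is $2p^2$-sparse, and hence $p$-sparse.

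Finally, suppose that all of $(\hat A_1\cup\hat A_2)\setminus U$ play $y$ when an agent of $\hat A\setminus Z$ updates. An unpinned point then has at least $d$ of its $2d-1$ neighbors playing $y$. A pinned point has at least $d+1$ of $2d+1$. A line has more than $r-\mu$ of at most $2r-2\mu$. In each case the agent chooses $y$. Since $Z\subseteq U$, induction over the updates proves both claims. ∎

**Definition 2.** An *attempt of length $T$* on a set $A$ of points is a deterministic schedule of capability one lasting $T$ blocks, with a *success* event of probability at least $3/4$ and a $p$-sparse set $Z\subseteq\hat A$, such that:

1. success and $Z$ are determined by the updates in layer $i$ and by the trajectory of $\zeta$ on a fixed set of at most $T$ agents, both during these blocks;
2. on success, all of $\hat A\setminus Z$ play $y$ at the end, for every initial state of layer $i$.

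An attempt can be lengthened by idling at its start. While idle, the adversary influences an arbitrary agent.

**Lemma 6.** *Every level-1 patch $A$ admits an attempt of length $e^\beta$.*

*Proof.* A *trial* on a line lasts one unit of time, split into $r+1$ equal parts. In the $u$th part, $u\le r$, the adversary influences the $u$th point of the line. The trial is *good* if each of these points updates exactly once, in its own part and with mark at most $e^{-\beta\alpha d}/2$, and the line updates in the last part. This has probability at least $ce^{-\beta\alpha dr}=ce^{-\kappa\beta/20}$.

In a final period of length $D_1e^{\kappa\beta/10}$, give each line of $\hat A$ a total of $e^{\kappa\beta/10}$ trials. Put $Z=\emptyset$. Declare success if, during this period, every line of $\hat A$ has a good trial, every point of $A$ updates, no agent of $\hat A$ errs, and no neighbor of $A$ is ever a hole of $\zeta$.

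By (6), a given agent is a hole at some time in an interval of length $t$ with probability at most $(t+1)e^{-\kappa\beta/2}$. Since $D_1=e^{\sqrt\beta}$, the success probability tends to one as $\beta\to\infty$.

On success, an influenced point receives at least $d$ from $y$ and at most $(1+\alpha)d$ from $x$. A good trial thus converts all points of its line and then the line itself. From then on each of these agents has a strict majority for $y$. Pinned points convert at their first update. ∎

Put $C_1=8/c_1+3$.

**Lemma 7.** *Let $j\le m$, and suppose that every level-$j$ patch admits an attempt of length $T\le D_{j+1}$. Suppose $D_j\le M\le D_{j+1}^2$ and $MT\le n_i^{3C_1}$. Then every set $Y$ of at most $M$ points admits an attempt of length $(MT)^{C_1}$ with success probability at least $1-M^{-3}$.*

*Proof.* For each point of $Y$ in turn, make $M$ attempts on its level-$j$ patch. Precede each attempt by a gap of $(MT)^{8/c_1}$ blocks, and add one block at the end.

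Keep track of the union $A_1$ of the patches whose attempts have succeeded, together with a $p$-sparse set $Z_1$. Both are initially empty. In every block, apply Lemma 5 with $\ell=\ell_j$, and replace $(A_1,Z_1)$ by $(A,Z)$. Here $(A_2,Z_2)$ is the patch and sparse set of an attempt that has just succeeded, and is $(\emptyset,\emptyset)$ otherwise. For $\Omega$ take all points of the patches used and the lines contained in their union, so that $|\Omega|\le2M^2$.

Declare success if there is no breakdown and every point of $Y$ has a successful attempt. Then $A_1\supseteq Y$ at the end, and $Z_1\cap\hat Y$ satisfies both conditions of Definition 2. The probability of any breakdown is at most

$$2M^2(MT)^{C_1}\exp\big(-(\log D_{j+1})^2/(2\Delta)\big)\le M^{-4}.$$

It remains to decouple the attempts. For each one, start a confined chain $\xi$ from $N_{i-1}$ at the beginning of the preceding gap. Evaluate the attempt's success event with $\xi$ in place of $\zeta$. These modified events depend on disjoint time intervals, so they are independent.

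The chains $\xi$ and $\zeta$ can differ at a relevant agent during the attempt only in three ways: they differ there at its start, the agent updates while they differ at a neighbor, or a rejection occurs. By Lemma 4, this has probability at most $CT^2(MT)^{-8}$ plus a negligible term. The total is at most $M^{-7}$.

Each modified event therefore has probability at least $1/2$. The overall failure probability is at most $M2^{-M}+M^{-5}+M^{-4}\le M^{-3}$. ∎

**Lemma 8.** *There is a deterministic schedule of capability one and duration at most $n_i^{C\beta}$ with the following property. If the initial state has law $\pi_{i-1}$, then the final state contains a set with law $\pi_i$, except with probability $1/n_i$.*

*Proof.* Start $\zeta$ at the initial state. The true process contains $\zeta$ until the first rejection, and a rejection within polynomial time has negligible probability.

Put $T_1=e^\beta\le D_2$. For $j<m$, Lemma 7 with $M=D_{j+1}$ gives attempts on level-$(j+1)$ patches of length $T_{j+1}\le D_{j+1}^{2C_1}\le D_{j+2}$. For large $i$ we have $m\ge2$, so $T_m\le n_i^{2C_1}$. By (4), Lemma 7 applies once more with $j=m$, $M=n_i$ and $Y$ the set of all points of the layer. Carry out this attempt, and then idle for a time $\tau$ chosen below.

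At the start of the idle period, start two confined chains on $N_i$: a chain $\psi$ from the true state restricted to $N_i$, and a chain $\xi$ from $N_i$. Both $\xi$ and the true process contain $\psi$. We show that $\psi$ and $\xi$ meet. Let $\nu$ and $\nu'$ be their laws averaged over the idle period.

Apply Lemma 5 to $\psi$ in each block, with $A_1=Y$ and $A_2=\emptyset$. By (4), breakdowns have negligible probability. Outside an event of probability $2n_i^{-3}$, the holes of $\psi$ at each time are holes of $\zeta$ or members of that block's set $U$. This union is $2p^{1/14}$-sparse. For small $p$, the counting bound gives

$$\nu(|K_v|>s)\le e^{-s}+2n_i^{-3}.$$

We bound the defects by entropy dissipation, as in [18]. The relative entropy of a confined chain with respect to its stationary law is initially at most $C\beta n_i$. It decreases at rate $\sum(a-b)\log(a/b)$, summed over all $u$ and all pairs of terms $a,b$ in the definition of $\delta_u$. Since $(a-b)\log(a/b)\ge(a-b)^2/(a+b)$, Cauchy–Schwarz shows that this rate is at least $\delta^2$. Hence

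$$\delta(\nu),\ \delta(\nu')\le(C\beta n_i/\tau)^{1/2}.$$

Apply Lemma 3 with $\varepsilon=0$, $s=\lceil3\log n_i\rceil$ and $\tau=n_i^{C\beta}$ for a large enough $C$, and sum over $v\in N_i$. At a uniformly random time of the idle period, $\mathbb E|\xi\setminus\psi|=O(n_i^{-2})$. Once equal, the chains stay equal, so they agree at the end with probability $1-O(n_i^{-2})$.

Finally, $\xi$ contains the stationary chain with law $\pi_i$ throughout, except with negligible probability. ∎

### F. Proof of Theorem 3

Increase $i_0=i_0(\beta)$ so that $\sum_{i>i_0}1/n_i\le1/4$. Let $I$ be large, and let $n=|N_I|$.

A *run* consists of one idle unit of time followed by the schedules of Lemma 8 for $i=i_0+1,\dots,I$. Its duration $\Theta$ is at most $n^{C\beta}$.

From any state, noise alone makes all of $N_{i_0}$ play $y$ at the end of the first unit with probability at least some $c_\beta>0$ that does not depend on $I$. By monotonicity and Lemma 8, a run therefore ends in any upward-closed family $\mathcal U$ of states with probability at least

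$$c_\beta\big(\pi_I(\mathcal U)-1/4\big). \tag{9}$$

We now return to discrete time, divided into periods of $M=2n\Theta$ steps. For each period, the adversary draws in advance the arrival times of a Poisson process of rate $n$. At the $s$th step it influences the agent that the run prescribes at the $s$th arrival time. This policy is open-loop and reproduces the continuous-time process. The run fits within the period with probability $1-o(1)$.

Let $\mathcal U$ consist of the states from which the uninfluenced chain keeps $|\sigma|\ge(1-\eta)n$ for $(n+1)M$ steps with probability at least $1-1/(2n)$. This family is upward closed.

Consider the stationary chain $\zeta$ on $N_I=N$. For $\beta\ge\beta_0(\eta)$, property $(*)$ shows that it has more than $\eta n$ holes during a given block with probability at most $2^{-n}$. Until a rejection occurs, it coincides with the uninfluenced chain. Starting from $\pi_I$, that chain thus violates $|\sigma|\ge(1-\eta)n$ within $(n+1)M$ steps with negligible probability. Markov's inequality gives $\pi_I(\mathcal U)\ge3/4$.

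By (9), each period visits $\mathcal U$ with probability at least $c_\beta/3$, whatever happened before. Fix $t\ge(n+1)M$ and consider the last $n$ complete periods before $t$. After the first visit to $\mathcal U$ in these periods, the true process dominates an uninfluenced chain started from that state. Hence, for large $n$,

$$\Pr\big[\,|\sigma(t)|<(1-\eta)n\,\big]\le(1-c_\beta/3)^n+\frac1{2n}\le\frac1n .$$

Since $(n+1)M\le n^{C\beta}$ for a suitable absolute constant $C$, the theorem follows. ∎
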